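\documentclass[final,leqno]{siamltex}

\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Multigrid for regional nonlocal problems: the sharp V-cycle rate for nonincreasing kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regional nonlocal operators describe diffusion by jumps that stay inside a bounded domain. For their linear finite element discretization on an interval, Chen, Ekstr\"om and Serra-Capizzano [arXiv:1808.09595] proved uniform two-grid convergence for the fractional kernel of order $\alpha\in(1,2)$ and for the constant kernel. We treat every nonnegative, radially nonincreasing kernel with finite nonzero second moment, on nested quasi-uniform meshes of a Lipschitz polyhedral domain in any dimension, with zero boundary values. The method uses linear interpolation, Galerkin coarse matrices and a fixed number of suitably damped Jacobi steps. Its two-grid factor is bounded away from one independently of the kernel and the mesh size. For the V-cycle with $q$ levels we prove the two-sided estimate $1-\|E_q\|_a^2\asymp1/\Lambda_q$, where $\Lambda_q$ is an explicit Hardy constant and the implied constants depend on neither the kernel nor $q$. For the fractional kernel with $1\le\alpha<2$ one has $\Lambda_q\asymp\min\{q,(\alpha-1)^{-1}\}^2$. For the constant kernel $\Lambda_q\asymp N/\log N$ with $N=2^q$, so that V-cycle is not uniformly convergent. One additional exact solve on a space graded towards the boundary gives a cycle that converges uniformly over all these kernels. On an interval with uniform meshes, this space has dimension $2q-1$ and a cycle still costs $\mathcal O(N\log N)$ operations.
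\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{MULTIGRID FOR REGIONAL NONLOCAL PROBLEMS}{MULTIGRID FOR REGIONAL NONLOCAL PROBLEMS}

\section{Introduction}
Nonlocal diffusion operators occur in models of anomalous transport, dispersal and peridynamics \cite{Du:12}. If the interactions are confined to the domain, the operator is called regional. The best known example is the regional, or censored, fractional Laplacian \cite{BBC:03}. Finite element matrices of such operators are in general dense and need not be diagonally dominant. It is therefore natural to ask for which kernels the classical multigrid method (MGM) remains efficient.

Chen, Ekstr\"om and Serra-Capizzano \cite{CES:18} studied this question on an interval. With $\eta$ the smoothing constant of the damped Jacobi iteration, they bounded the convergence factor of the two-grid method (TGM) by $\sqrt{1-2\eta/5}$ for the fractional kernel of order $\alpha\in(1,2)$, and by $\sqrt{1-\eta/4}$ for the constant kernel \cite[Theorems 3.5 and 4.5]{CES:18}. For the constant kernel they obtained the same bound for the two-grid operator on every level, which they call convergence of the full MGM \cite[Theorem 4.8]{CES:18}. They left the multilevel analysis of the fractional kernel open. Related two-grid results are in \cite{CCS:24,CD:17}.

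The closest multilevel result known to us is that of Borthagaray, Nochetto, Wu and Xu \cite{BNWX:23}. Their BPX preconditioner for the integral fractional Laplacian is robust in the order. It also applies to the regional operator with $\alpha\in(1,2)$, but their estimate is not uniform as $\alpha\to1$. For problems with exterior Dirichlet data, Faustmann, Hilbert, Mira\c{c}i and Praetorius \cite{FHMP:26} prove uniform multigrid contraction on adaptive meshes for a fixed fractional order, and Lu, Nie, Zhang and Zhang \cite{LNZZ:26} construct a horizon-robust preconditioner for integrable kernels. The regional energy lacks the interaction with the exterior. We shall see that this can change the behaviour of the V-cycle completely.

In this paper we consider all radially nonincreasing kernels $J$ satisfying (\ref{eq:J}), and linear elements on nested quasi-uniform meshes of size $h_k=2^{-k}$ in any dimension. We first extend the two-grid theorems of \cite{CES:18} to this class (Theorem \ref{thm:tgm}). Our main result, Theorem \ref{thm:main}, determines the energy norm of the error operator $E_q$ of the Jacobi V-cycle with $q$ levels. Put
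\begin{equation}\label{eq:mu}
\mu_k=\int_{|z|<1}\min\{1,|z|^2/h_k^2\}\,J(|z|)\,dz,\qquad t_k=\sum_{l=k}^q\frac1{\mu_l},
\end{equation}
\begin{equation}\label{eq:Lambda}
s_m=\sum_{k=1}^m\frac{h_k}{t_k},\qquad r_m=\sum_{j=m}^q\frac1{h_j\mu_j},\qquad \Lambda_q=\max_{1\le m\le q}s_mr_m .
\end{equation}
For a fixed number of smoothing steps, damped as in (\ref{eq:omega}), the gap $1-\|E_q\|_a^2$ lies between two positive multiples of $1/\Lambda_q$, with constants independent of $J$ and $q$. This yields a necessary and sufficient condition on the kernel for uniform convergence. It settles the multilevel question of \cite{CES:18} and gives the exact deterioration as $\alpha\to1$. It also shows that, for the constant kernel, the level-wise two-grid bounds carry over to neither the V-cycle nor the W-cycle. Finally, we remove the deterioration for all these kernels by one extra subspace solve (Theorem \ref{thm:cure}), which is cheap in one dimension.

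The analysis belongs to the theory of subspace corrections \cite{BPWX:91,XZ:02}. It uses multilevel norm equivalences \cite{BY:93,Oswald:94} and Muckenhoupt's form of Hardy's inequality \cite{Muckenhoupt:72}. The main new ingredients are a level-dependent lifting of boundary values and a matching family of slowly converging errors.

Section 2 describes the scheme, the spectral estimates and the algorithm. Section 3 treats the TGM. Section 4 contains the sharp V-cycle rate and the corrected cycle. Section 5 evaluates the rate for the standard kernels, and Section 6 lists remaining questions.

\section{Preliminaries: numerical scheme}
Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded Lipschitz polyhedral domain, scaled to have diameter one. Throughout, the kernel satisfies
\begin{equation}\label{eq:J}
J:(0,1)\to[0,\infty)\ \mbox{is nonincreasing},\qquad 0<\int_{|z|<1}|z|^2J(|z|)\,dz<\infty,
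\end{equation}
and is extended by zero. The regional form is
\[
a(u,v)=\frac12\int_\Omega\int_\Omega[u(x)-u(y)][v(x)-v(y)]J(|x-y|)\,dy\,dx,\qquad \|v\|_a^2=a(v,v).
\]
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $\|\cdot\|_G$ for the norm of $L^2(G)$, and $\rho(x)={\rm dist}(x,\mathbb R^d\setminus\Omega)$.

\subsection{Discretization scheme with a nonincreasing kernel}
Let $\mathcal T_k$, $k\ge1$, be nested, conforming, shape-regular simplicial meshes of $\Omega$ whose element diameters are comparable to $h_k=2^{-k}$. We assume that $\mathcal T_1$ has an interior node. Let $W_k$ be the space of continuous piecewise linear functions on $\mathcal T_k$, and let $V_k=W_k\cap H^1_0(\Omega)$. Put $W_0=\mathbb R$ and $V_0=\{0\}$. We denote by $Q_k$ the $L^2$ projection onto $W_k$ and by $I_k$ the nodal interpolation; $I_0$ is the identity on constants.

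For $q\ge2$ and $N=2^q$, the discrete problem is to find $u_h\in V_q$ with
\begin{equation}\label{eq:fem}
a(u_h,v)=(f,v)\qquad\forall v\in V_q .
\end{equation}
Let $A_k$ be the stiffness matrix in the nodal basis of $V_k$, and $D_k$ its diagonal. By Lemma \ref{lem:equiv} below, $A_k$ is positive definite. For $d=1$, uniform meshes and $J(r)=r^{-1-\alpha}$ or $J=1$, these are the matrices of \cite{CES:18} up to scaling. For weakly singular kernels the continuous energy does not control boundary values; see \cite{BBC:03} for $\alpha\le1$. All our statements concern the algebraic problem (\ref{eq:fem}).

The constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\Omega$, the mesh family and the smoothing parameters $\omega_0,\theta,m_1,m_2$ of Subsection \ref{ssec:mg}. They never depend on $J$ or $q$. We use standard inverse and interpolation estimates without comment.

\subsection{Spectral analysis of the stiffness matrices}
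The numbers in (\ref{eq:mu}) satisfy
\begin{equation}\label{eq:doubling}
\mu_k\le\mu_{k+1}\le4\mu_k .
\end{equation}
Let $a_\delta$ and $\mu_k^\delta$ correspond to the kernel $\mathbf 1_{(0,\delta)}$, $0<\delta\le1$. Since $J$ is nonincreasing, the layer-cake formula gives a positive measure $\nu$ on $(0,1]$ such that
\begin{equation}\label{eq:cake}
a=\int a_\delta\,d\nu(\delta),\qquad \mu_k=\int\mu_k^\delta\,d\nu(\delta),\qquad \mu_k^\delta\asymp\delta^d\min\{1,\delta^2/h_k^2\}.
\end{equation}
By extension and Poincar\'e's inequality, every $f\in H^1(\Omega)$ satisfies
\begin{equation}\label{eq:shift}
\|f(\cdot+z)-f\|_{\Omega\cap(\Omega-z)}\lesssim\min\{\|f\|,|z|\,\|\nabla f\|\}.
\end{equation}
We set $\tn f_l=\|f\|+h_l\|\nabla f\|$, so that $\tn f_l\lesssim\|f\|$ on $W_l$.

\begin{lemma}\label{lem:thin}
Let $\widetilde a$ be the form of a radial kernel with $0\le\widetilde J\le J$. Let $1\le k\le l$, $p\in W_k$ and $f\in H^1(\Omega)$.

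{\rm(i)} $\widetilde a(f,f)\lesssim\mu_l\tn f_l^2$.

{\rm(ii)} Suppose that $f$ vanishes outside a set $G\subset\Omega$ with $|G\cap B|\le\sigma h_k^d$ for all balls $B$ of radius $h_k$. Then
\[
|\widetilde a(p,f)|\lesssim(\sigma\mu_k\mu_l)^{1/2}\|p\|\,\tn f_l .
\]

{\rm(iii)} If $\widetilde J$ vanishes on $(R,\infty)$, where $h_l\le R\le h_k$, then the bound in {\rm(ii)} holds for every $f\in H^1(\Omega)$ with $\sigma=R/h_k$.
\end{lemma}
\begin{proof}
Part (i) follows from (\ref{eq:shift}). For (ii) we claim that
\[
\int_{G\cap(\Omega-z)}|p(x+z)-p(x)|^2dx\lesssim\sigma\min\{1,|z|^2/h_k^2\}\|p\|^2 .
\]
Both $G$ and $G+z$ fill a fraction $\mathcal O(\sigma)$ of each simplex of $\mathcal T_k$. This proves the claim for $|z|>h_k$. For $|z|\le h_k$, the points $x$ and $x+z$ are joined in the Lipschitz domain by a path of length $\lesssim|z|$. Hence $|p(x+z)-p(x)|$ is bounded by a multiple of $|z|$ times the maximum of $|\nabla p|$ within distance $Ch_k$ of $x$, and the claim follows from the inverse inequality. Only pairs with a point in $G$ contribute to $\widetilde a(p,f)$, so the Cauchy--Schwarz inequality and (i) give (ii).

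For (iii), let $X$ be the union of the boundaries of the simplices of $\mathcal T_k$. Choose $0\le\vartheta\le1$ with $\vartheta=1$ within distance $R$ of $X$, $\vartheta=0$ beyond distance $2R$, and $|\nabla\vartheta|\le1/R$. If $x\in\Omega$ and $\vartheta(x)\ne1$, then $B(x,R)$ lies in one simplex, where $p$ is affine. Radial symmetry gives $\widetilde a(p,(1-\vartheta)f)=0$, first for the kernel truncated near the origin and then by dominated convergence. Now apply (ii) to $\vartheta f$, using $\tn{\vartheta f}_l\lesssim\tn f_l$.
\end{proof}

The next lemma is a strengthened Cauchy--Schwarz inequality. A separation of near and far interactions is also used for this purpose in \cite{FHMP:26}. Here orthogonality makes the estimate independent of the kernel.

\begin{lemma}\label{lem:scs}
Let $1\le k<j$, $p\in W_k$, and let $w\in W_j$ be $L^2$-orthogonal to $W_{j-1}$. Then
\[
|a(p,w)|\lesssim2^{-(j-k)/4}(\mu_k\mu_j)^{1/2}\|p\|\,\|w\| .
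\]
\end{lemma}
\begin{proof}
By (\ref{eq:cake}) and the Cauchy--Schwarz inequality for $\nu$, it suffices to consider $a_\delta$. Put $R=(h_kh_j)^{1/2}$. For $\delta\le R$, use Lemma \ref{lem:thin}(iii).

Let $\delta>R$. We have $a_\delta(p,w)=(g,w)$, where
\[
g(x)=\int_\Omega\zeta(x-y)[p(x)-p(y)]\,dy,\qquad\zeta=\mathbf 1_{B(0,\delta)} .
\]
Approximate $\zeta$ by mollifications supported in $B(0,2\delta)$. Their $L^1$ norms are $\lesssim\delta^d$, and those of their gradients are $\lesssim\delta^{d-1}$. Differentiating under the integral, using (\ref{eq:shift}) and passing to the limit, we get $\|\nabla g\|\lesssim\delta^d\|\nabla p\|$. Thus
\[
|a_\delta(p,w)|\le\|g-Q_{j-1}g\|\,\|w\|\lesssim\delta^d(h_j/h_k)\|p\|\,\|w\| .
\]
This suffices, because $(\mu_k^\delta\mu_j^\delta)^{1/2}\gtrsim\delta^dR/h_k$ and $h_j/R=2^{-(j-k)/2}$.
\end{proof}

For $v\in W_q$ we use from now on the notation
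\begin{equation}\label{eq:w}
\bar v=Q_0v,\qquad w_j=(Q_j-Q_{j-1})v,\qquad b_j=\mu_j^{1/2}\|w_j\|,\qquad1\le j\le q .
\end{equation}

\begin{lemma}\label{lem:equiv}
For $v\in W_q$ we have $\|v\|_a^2\asymp\sum_{j=1}^qb_j^2$. The entries of $D_k$ are $\asymp\mu_kh_k^d$, so the associated form satisfies $D_k(v,v)\asymp\mu_k\|v\|^2$ on $V_k$.
\end{lemma}
\begin{proof}
The upper bounds follow from Lemmas \ref{lem:thin}(i) and \ref{lem:scs}. By (\ref{eq:cake}), the lower bounds need to be proved only for $a_\delta$.

We recall the classical estimate \cite{BY:93,Oswald:94}
\begin{equation}\label{eq:bpx}
\sum_{j\ge1}h_j^{-2}\|u-Q_{j-1}u\|^2\lesssim\|\nabla u\|^2,\qquad u\in H^1(\Omega).
\end{equation}
Indeed, extend $u-Q_0u$ to $U\in H^1(\mathbb R^d)$ and split $U$ at frequency $1/h_j$. For $j\ge2$ this gives $\|u-Q_{j-1}u\|^2\lesssim\int\min\{1,h_j^4|\xi|^4\}|\widehat U|^2d\xi$, and one sums over $j$. The term $j=1$ is Poincar\'e's inequality.

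Let $l$ be the first level on which all element patches $\omega_T$ have diameter less than $\delta$; then $h_l\asymp\delta$. Let $\widetilde v\in W_l$ have as nodal values the means of $v$ over the supports of the nodal functions. For $T\in\mathcal T_l$,
\[
\|v-\widetilde v\|_T^2+\delta^2\|\nabla\widetilde v\|_T^2\lesssim\min_{c\in\mathbb R}\|v-c\|_{\omega_T}^2=\frac1{2|\omega_T|}\int_{\omega_T}\int_{\omega_T}[v(x)-v(y)]^2dy\,dx .
\]
Orthogonality for $v-\widetilde v$ and (\ref{eq:bpx}) for $\widetilde v$ now give
\[
\sum_j\mu_j^\delta\|w_j\|^2\lesssim\delta^d\|v-\widetilde v\|^2+\delta^{d+2}\|\nabla\widetilde v\|^2\lesssim a_\delta(v,v).
\]

Finally, let $\phi$ be a nodal function of $V_k$. On some ball of radius $2ch_k$ it is affine with $|\nabla\phi|\gtrsim1/h_k$. Hence $a_\delta(\phi,\phi)\gtrsim\delta^{d+2}h_k^{d-2}$ for $\delta\le ch_k$. If $C$ is large and $Ch_k\le\delta\le1$, every $x\in\Omega$ interacts with a set of measure $\gtrsim\delta^d$ on which $\phi=0$. Hence $a_\delta(\phi,\phi)\gtrsim\delta^dh_k^d$. The intermediate range follows from monotonicity in $\delta$.
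\end{proof}

\subsection{Multigrid method}\label{ssec:mg}
We use linear interpolation, its transpose and Galerkin coarse matrices. The MGM is then a sequence of subspace corrections \cite{BPWX:91}. A \emph{step on level $l$} replaces the current error $e\in V_q$ by $e-x$, where $x\in V_l$ satisfies, for all $\phi\in V_l$,
\begin{equation}\label{eq:step}
D_l(x,\phi)=\omega\,a(e,\phi)\quad(l\ge2),\qquad a(x,\phi)=a(e,\phi)\quad(l=1).
\end{equation}
The Jacobi weights $\omega\in\{\omega_{pre},\omega_{post}\}$ are assumed to satisfy
\begin{equation}\label{eq:omega}
\omega\ge\omega_0>0,\qquad\omega\,\lambda_{\max}(D_l^{-1}A_l)\le\theta<2,\qquad2\le l\le q .
\end{equation}
For any two points, at most $2(d+1)$ nodal functions are nonzero at one of them. Therefore $1\le\lambda_{\max}(D_l^{-1}A_l)\le2(d+1)$, as in \cite[Lemma 3]{FHMP:26}. In particular, any fixed $0<\omega<1/(d+1)$ is admissible for all kernels.

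The V-cycle performs $m_1$ steps with weight $\omega_{pre}$ on each of the levels $q,\dots,2$, one step on level $1$, and $m_2$ steps with weight $\omega_{post}$ on each of the levels $2,\dots,q$. Its error operator is
\[
E_q=E^{(m_1,m_2)}=E^{(0,m_2)}E^{(m_1,0)} .
\]
Each step is self-adjoint for $a$. Hence $E^{(0,m)}$ is the adjoint of $E^{(m,0)}$ with the same weight. Residuals are measured by
\[
\|f\|_{*,l}=\sup\{a(f,\phi):\phi\in V_l,\ \|\phi\|=1\}.
\]

\begin{lemma}\label{lem:step}
A step on level $l$ satisfies
\[
\mu_l^{-1}\|e-x\|_{*,l}^2\lesssim\mu_l\|x\|^2\lesssim\|e\|_a^2-\|e-x\|_a^2 .
\]
\end{lemma}
\begin{proof}
For $l\ge2$, the decrease is $2a(e,x)-a(x,x)\ge(2-\theta)\omega^{-1}D_l(x,x)\gtrsim\mu_l\|x\|^2$. Both $\|e\|_{*,l}$ and $\|x\|_{*,l}$ are $\lesssim\mu_l\|x\|$, by (\ref{eq:step}) and Lemma \ref{lem:thin}(i). For $l=1$ we have $\|e-x\|_{*,1}=0$, and the decrease is $\|x\|_a^2\gtrsim\mu_1\|x-Q_0x\|^2\gtrsim\mu_1\|x\|^2$. The last inequality holds because the fixed space $V_1$ contains no nonzero constant.
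\end{proof}

\section{Convergence of TGM for (\ref{eq:fem}): nonincreasing kernels}
Let $K_k=I-\omega D_k^{-1}A_k$, and let $P_{k-1}$ be the $a$-orthogonal projection onto $V_{k-1}$.

\begin{lemma}[\cite{Ruge:87}]\label{lem:rs}
Assume {\rm(\ref{eq:omega})} and put $\eta=\omega(2-\theta)$. If
\[
\min_{w\in V_{k-1}}D_k(v-w,v-w)\le\kappa\|v\|_a^2\qquad\forall v\in V_k,
\]
then $\|K_k(I-P_{k-1})\|_a\le\sqrt{1-\eta/\kappa}$ on $V_k$.
\end{lemma}

\begin{theorem}\label{thm:tgm}
There is a constant $\kappa$, depending only on $\Omega$ and the mesh family, such that under {\rm(\ref{eq:J})} and {\rm(\ref{eq:omega})}
\[
\|K_k(I-P_{k-1})\|_a\le\sqrt{1-\eta/\kappa},\qquad2\le k\le q .
\]
On an interval with uniform meshes one can take $\kappa=8$.
\end{theorem}
\begin{proof}
For $v\in V_k$ put $y=v-I_{k-1}v=w_k-I_{k-1}w_k$. Since $I_{k-1}$ is $L^2$-bounded on $W_k$, Lemma \ref{lem:equiv} gives $D_k(y,y)\lesssim b_k^2\lesssim\|v\|_a^2$. Lemma \ref{lem:rs} proves the first assertion.

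In one dimension it remains to show $D_k(y,y)\le8\|v\|_a^2$. Both sides are linear in $J$, so we consider $a_\delta$, and we rescale to $h_k=1$. On a coarse element $T$, of length two, $v$ is an affine function plus $c_T\phi_T$, where $\phi_T$ is the fine nodal function at the midpoint. Thus $D_k(y,y)=\sum_Tc_T^2a_\delta(\phi_T,\phi_T)$.

Let $a_T$ be the part of $a_\delta$ coming from $T\times T$. Reflection about the midpoint gives $a_T(v,v)\ge c_T^2a_T(\phi_T,\phi_T)$. Let $M_T$ be the measure of the set of points in $\Omega\setminus T$ that are within distance $\delta$ of every point of $T$. The squared $L^2(T)$ distance from $\phi_T$ to the affine functions is $1/6$. Hence
\[
a_\delta(v,v)\ge\sum_Tc_T^2\big[a_T(\phi_T,\phi_T)+M_T/12\big].
\]
We compare the bracket with $a_\delta(\phi_T,\phi_T)$ in three ranges.

If $\delta\ge2$, then $a_T(\phi_T,\phi_T)=1/3$. Each point of $T$ interacts with a subset of $\Omega\setminus T$ of measure at most $M_T+2$, so $a_\delta(\phi_T,\phi_T)\le\frac13+\frac23(M_T+2)\le8(\frac13+\frac{M_T}{12})$.

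If $\delta\le1$, then $a_T(\phi_T,\phi_T)=\int_0^\delta(2t^2-\frac53t^3)\,dt\ge\delta^3/4$, while $a_\delta(\phi_T,\phi_T)\le2\delta^3/3$.

If $1\le\delta\le2$, monotonicity in $\delta$ gives $a_T(\phi_T,\phi_T)\ge1/4$ and $a_\delta(\phi_T,\phi_T)\le5/3$. The ratio is at most $8$ in each range.
\end{proof}

For the two kernels of \cite{CES:18}, the constants $5/2$ and $4$ found there are smaller than $8$. The gain in Theorem \ref{thm:tgm} is that one constant serves all kernels.

\section{Convergence of the V-cycle MGM for (\ref{eq:fem}): the sharp rate}
The components $w_j$ of a function $v\in V_q$ do not vanish on $\partial\Omega$, whereas the corrections of the MGM do. The rate of the V-cycle is determined by the cost of removing these boundary values.

\subsection{Upper bound for the convergence factor}
A \emph{path to $v\in V_q$} is a sequence $u=(u_l)_{l=0}^q$ with $u_l\in V_l$ and $u_q=v$. Its cost is
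\[
\mathcal C(u)=\sum_{l=1}^q\Big(\mu_l\|u_l-u_{l-1}\|^2+\mu_l^{-1}\|v-u_l\|_{*,l}^2\Big).
\]
The following lemma is a version of the upper bound contained in the Xu--Zikatanov identity \cite{XZ:02}.

\begin{lemma}\label{lem:sweep}
Let $m_1\ge1$, $e\in V_q$, $e_0=E^{(m_1,0)}e$ and $\Delta=\|e\|_a^2-\|e_0\|_a^2$. Then $|a(e_0,v)|^2\lesssim\Delta\,\mathcal C(u)$ for every path $u$ to $v$.
\end{lemma}
\begin{proof}
Let $x_l$ be the total correction on level $l$, and put $e_q=e$, $e_{l-1}=e_l-x_l$. Since $e_0=e_{l-1}-\sum_{j<l}x_j$,
\[
a(e_0,v)=\sum_{l=1}^qa(e_{l-1},u_l-u_{l-1})-\sum_{j=1}^qa(x_j,v-u_j).
\]
Lemma \ref{lem:step} gives $\sum_l(\mu_l^{-1}\|e_{l-1}\|_{*,l}^2+\mu_l\|x_l\|^2)\lesssim\Delta$. Apply the Cauchy--Schwarz inequality.
\end{proof}

The sequence $\mu_k$ may grow arbitrarily slowly. We measure this by
\[
n=\max_{1\le k\le q}\mu_kt_k\ge1,\qquad\varepsilon_i=\sqrt n\,e^{-i/(8n)},\qquad\sum_{i\ge0}(i+1)\varepsilon_i\lesssim n^{5/2}.
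\]
The next lemma shows that a loss of $n^5$ does no harm.

\begin{lemma}\label{lem:n}
We have $n^5\lesssim\Lambda_q$. For $1\le k\le l\le q$, and $\widetilde a,p,f$ as in Lemma {\rm\ref{lem:thin}},
\begin{equation}\label{eq:lossy}
(\mu_k/\mu_l)^{1/2}\le\varepsilon_{l-k},\qquad|\widetilde a(p,f)|\lesssim\varepsilon_{l-k}(\mu_k\mu_l)^{1/2}\|p\|\,\tn f_l .
\end{equation}
\end{lemma}
\begin{proof}
Choose $m$ with $\mu_mt_m=n$. The first $\lfloor n/2\rfloor$ terms of $t_m$ sum to at most $t_m/2$. Therefore
\[
\Lambda_q\ge\frac{h_m}{t_m}r_m=\frac1{t_m}\sum_{j=m}^q\frac{2^{j-m}}{\mu_j}\ge2^{\lfloor n/2\rfloor-1}\gtrsim n^5 .
\]
Next, $t_{k+1}=t_k-1/\mu_k\le(1-1/n)t_k$. This gives $\mu_k/\mu_l\le\mu_kt_l\le ne^{-(l-k)/n}$ and the first inequality in (\ref{eq:lossy}).

For the second, split $\widetilde J$ at radius $h_i$, where $i=\lfloor(k+l)/2\rfloor$. By Lemma \ref{lem:thin}(iii), the near part contributes the factor $2^{-(l-k)/4}\le\varepsilon_{l-k}$. The far kernel has integral at most $\mu_i$, so its contribution is $\lesssim(\mu_k\mu_i)^{1/2}\|p\|\|f\|$. Finally, $(\mu_i/\mu_l)^{1/2}\le\sqrt n\,e^{-(l-k)/(4n)}\le\varepsilon_{l-k}$.
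\end{proof}

Let $\psi_k$ be the mollification, at radius $h_k$, of the indicator of $\{\rho<2h_k\}\subset\mathbb R^d$. Then $\psi_k=1$ where $\rho\le h_k$, $\psi_k=0$ where $\rho\ge3h_k$, and $|\nabla^i\psi_k|\lesssim h_k^{-i}$ for $i\le2$. Let $\Sigma_k$ be the union of the simplices of $\mathcal T_k$ that meet $\{\rho\le4h_k\}$. Let $a^{(k)}$ be the form of the kernel $J\mathbf 1_{(0,h_k/2)}$.

\begin{lemma}\label{lem:cut}
Let $1\le k\le l$, $p\in W_k$ and $\phi\in V_l$. Then
\begin{equation}\label{eq:cut1}
\|I_l(\psi_kp)\|\lesssim\|p\|_{\Sigma_k},\qquad\mu_l\tn{\psi_kp-I_l(\psi_kp)}_l\lesssim\mu_k\|p\|_{\Sigma_k},
\end{equation}
\begin{equation}\label{eq:cut2}
|a(I_l(\psi_kp),\phi)-a^{(k)}(p,\psi_k\phi)|\lesssim\mu_k\|p\|_{\Sigma_k}\|\phi\| .
\end{equation}
\end{lemma}
\begin{proof}
The function $\psi_kp$ vanishes outside $\Sigma_k$. On $T\in\mathcal T_k$ its second derivatives are $\lesssim h_k^{-2}\|p\|_{L^\infty(T)}$. Hence $\tn{\psi_kp-I_l(\psi_kp)}_l\lesssim4^{k-l}\|p\|_{\Sigma_k}$, and (\ref{eq:doubling}) gives (\ref{eq:cut1}).

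By (\ref{eq:cut1}) and Lemma \ref{lem:thin}(i), we may drop $I_l$ in (\ref{eq:cut2}). The kernel of $a-a^{(k)}$ has integral at most $4\mu_k$, so we may also replace $a$ by $a^{(k)}$. Expanding the products and using symmetry in $x,y$, we obtain
\[
a^{(k)}(\psi_kp,\phi)-a^{(k)}(p,\psi_k\phi)=(H,\phi),
\]
\[
H(x)={\rm p.v.}\int_{\Omega\cap B(x,h_k/2)}[\psi_k(x)-\psi_k(y)]\,p(y)J(|x-y|)\,dy .
\]
The integrand vanishes unless $h_k/2<\rho(x)<7h_k/2$, and in that case the ball lies in $\Sigma_k$. Write $p(y)=p(x)+[p(y)-p(x)]$. In the term with $p(x)$, the linear part of $\psi_k$ cancels by radial symmetry. Hence
\[
|H(x)|\lesssim\mu_k\big(|p(x)|+h_k\|\nabla p\|_{L^\infty(B(x,h_k/2))}\big).
\]
This bound is uniform under truncation of $J$ near the origin, which justifies the identity above. The inverse inequality gives $\|H\|\lesssim\mu_k\|p\|_{\Sigma_k}$.
\end{proof}

The quantity $\Lambda_q$ enters through the discrete form of Muckenhoupt's inequality \cite{Muckenhoupt:72}. We recall its short proof.

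\begin{lemma}\label{lem:hardy}
For real numbers $c_1,\dots,c_q$,
\[
\sum_{k=1}^q\frac{h_k}{t_k}\Big(\sum_{j=k}^qc_j\Big)^2\le4\Lambda_q\sum_{j=1}^qh_j\mu_jc_j^2 .
\]
\end{lemma}
\begin{proof}
Since $\sum_{j\ge k}(h_j\mu_j)^{-1}r_j^{-1/2}\le2r_k^{1/2}$, the Cauchy--Schwarz inequality gives $(\sum_{j\ge k}c_j)^2\le2r_k^{1/2}\sum_{j\ge k}h_j\mu_jc_j^2r_j^{1/2}$. Exchange the sums and use
\[
\sum_{k\le j}\frac{h_k}{t_k}r_k^{1/2}\le\Lambda_q^{1/2}\sum_{k\le j}\frac{h_k}{t_k}s_k^{-1/2}\le2(\Lambda_qs_j)^{1/2}\le2\Lambda_qr_j^{-1/2}.
\]
\end{proof}

\begin{lemma}\label{lem:path}
Every $v\in V_q$ has a path with $\mathcal C(u)\lesssim\Lambda_q\|v\|_a^2$.
\end{lemma}
\begin{proof}
(I) \emph{Construction.} With the notation (\ref{eq:w}), put
\[
p_k=w_k+\frac{Q_{k-1}v}{\mu_kt_k}\in W_k,\qquad1\le k\le q,
\]
and define
\[
F_l=\frac{\bar v}{t_1}+\sum_{k=1}^l\frac{\psi_kp_k}{t_{k+1}},\qquad S_l=t_{l+1}F_l\quad(0\le l<q),\qquad S_q=0 .
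\]
For $k<q$ we have $p_k/t_{k+1}=Q_kv/t_{k+1}-Q_{k-1}v/t_k$. On $\partial\Omega$ all $\psi_k$ equal one, so the sum telescopes and $S_l=Q_lv$ there. Consequently
\[
u_l=Q_lv-I_lS_l,\qquad0\le l\le q,
\]
is a path to $v$. We estimate its cost in terms of
\[
\Gamma_l=\frac{|\bar v|}{t_1}+\sum_{k=1}^l\mu_k\|p_k\|_{\Sigma_k}.
\]

(II) \emph{Increments.} We have
\[
u_l-u_{l-1}=w_l-I_l(S_l-S_{l-1})-(I_l-I_{l-1})S_{l-1},\qquad S_l-S_{l-1}=\psi_lp_l-\frac{F_{l-1}}{\mu_l},
\]
where the term $\psi_lp_l$ is absent for $l=q$. The coefficient of $\psi_kp_k$ in $F_{l-1}$ is $1/t_{k+1}\le4\mu_k$, and its coefficient in $S_{l-1}$ is at most one. Thus (\ref{eq:cut1}), on the levels $l$ and $l-1$, gives
\begin{equation}\label{eq:inc}
\mu_l^{1/2}\|u_l-u_{l-1}\|\lesssim b_l+\mu_l^{-1/2}\Gamma_l .
\end{equation}

(III) \emph{Residuals.} Let $l<q$ and write $v-u_l=\sum_{j>l}w_j+I_lS_l$. We apply Lemma \ref{lem:scs} to the sum and (\ref{eq:cut2}) to each nonconstant term of $I_lS_l$. This leaves the terms $a^{(k)}(p_k,\psi_k\phi)$ with $k\le l$. Up to a constant, $p_k$ is a combination of $w_1,\dots,w_k$ with coefficients in $[0,1]$. Since $\tn{\psi_k\phi}_l\lesssim\|\phi\|$, (\ref{eq:lossy}) gives
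\[
|a^{(k)}(p_k,\psi_k\phi)|\lesssim\mu_l^{1/2}\|\phi\|\sum_{j\le k}\varepsilon_{l-j}b_j .
\]
Summing over $k\le l$, we find
\[
\mu_l^{-1/2}\|v-u_l\|_{*,l}\lesssim\sum_{j>l}2^{-(j-l)/4}b_j+\sum_{j\le l}(l-j+1)\varepsilon_{l-j}b_j+\mu_l^{-1/2}\Gamma_l .
\]
Together with (\ref{eq:inc}) and Young's convolution inequality, this yields
\begin{equation}\label{eq:cost}
\mathcal C(u)\lesssim n^5\sum_jb_j^2+\sum_l\Gamma_l^2/\mu_l .
\end{equation}

(IV) \emph{The boundary terms.} Put $Y_k=\sum_{j=k}^qh_j^{-1/2}\|w_j\|$, a nonincreasing sequence. On $\partial\Omega$ we have $Q_{k-1}v=-\sum_{j\ge k}w_j$. The discrete trace inequality therefore gives $\|Q_{k-1}v\|_{\partial\Omega}\lesssim Y_k$, and in particular $|\bar v|\lesssim Y_1$.

Integration from the boundary in Lipschitz charts gives the standard estimate
\[
\|f\|_{\Sigma_k}\lesssim h_k^{1/2}\|f\|_{\partial\Omega}+h_k\|\nabla f\|_{G_k},\qquad G_k=\Omega\cap\{\rho<Ch_k\},\quad f\in H^1(\Omega).
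\]
For $j<k$ the strip $G_k$ fills a fraction $\mathcal O(h_k/h_j)$ of each simplex of $\mathcal T_j$. Hence $h_k\|\nabla w_j\|_{G_k}\lesssim2^{-3(k-j)/2}\|w_j\|$. Take $f=Q_{k-1}v$, and use $1/t_k\le\mu_k$ and $\mu_k^{1/2}\|w_j\|\le2^{k-j}b_j$. We obtain
\[
\mu_k\|p_k\|_{\Sigma_k}\lesssim\mu_k^{1/2}\widehat b_k+\frac{h_k^{1/2}Y_k}{t_k},\qquad\widehat b_k=\sum_{j\le k}2^{-(k-j)/2}b_j .
\]
By the first inequality in (\ref{eq:lossy}),
\[
\mu_l^{-1/2}\Gamma_l\lesssim\sum_{k\le l}\varepsilon_{l-k}\widehat b_k+\mu_l^{-1/2}\sum_{k\le l}\frac{h_k^{1/2}Y_k}{t_k}.
\]
The squares of the first term sum to $\lesssim n^5\sum_jb_j^2$. For the second we expand the square, use $\sum_{l\ge i}1/\mu_l=t_i$, and then use the monotonicity of $Y_k$:
\[
\sum_l\frac1{\mu_l}\Big(\sum_{k\le l}\frac{h_k^{1/2}Y_k}{t_k}\Big)^2\le2\sum_k\frac{h_k^{1/2}Y_k}{t_k}\sum_{i\ge k}h_i^{1/2}Y_i\lesssim\sum_k\frac{h_k}{t_k}Y_k^2 .
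\]
By Lemma \ref{lem:hardy}, the last sum is at most $4\Lambda_q\sum_jb_j^2$. Insert these bounds in (\ref{eq:cost}) and apply Lemmas \ref{lem:n} and \ref{lem:equiv}.
\end{proof}

\subsection{Lower bound and the main theorem}

\begin{lemma}\label{lem:lower}
For each $1\le m\le q$ there is a nonzero $e\in V_q$ with
\[
\|e\|_a^2-\|E_qe\|_a^2\lesssim(s_mr_m)^{-1}\|e\|_a^2 .
\]
\end{lemma}
\begin{proof}
(I) \emph{A function of small energy.} Let $\chi_j\in V_j$ equal one at all interior nodes, and put
\[
v=\sum_{j=m}^q\frac{\chi_j}{h_j\mu_j}.
\]
The function $1-\chi_j$ is supported in $\{\rho\le Ch_j\}$, and $\|1-\chi_j\|^2\lesssim h_j$. For $k\le j$, Lemma \ref{lem:thin}(ii) gives
\[
|a(\chi_k,\chi_j)|=|a(1-\chi_k,1-\chi_j)|\lesssim2^{-(j-k)/2}(h_k\mu_k\,h_j\mu_j)^{1/2}.
\]
Hence $\|v\|_a^2\lesssim r_m$. Moreover, $(1,v)\gtrsim r_m$, and $v=r_m$ where $\rho>Ch_m$.

(II) \emph{A right-hand side.} Put $f_1=1$. For $k\ge2$, consider the simplices $T\in\mathcal T_{k-1}$ with a facet on $\partial\Omega$; their number is $\asymp h_k^{1-d}$. On such a $T$, every function of $V_{k-1}$ is a multiple of the barycentric coordinate $\lambda_T$ that vanishes on this facet. Let $T'$ be the image of $T$ under the dilation by $1/2$ about its barycentre. Define $f_k=1-c\lambda_T$ on each $T'$, with $c=c(d)$ such that $\int_{T'}f_k\lambda_T=0$, and $f_k=0$ elsewhere. By affine invariance, for all $k\ge1$,
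\[
f_k\perp V_{k-1}\ \mbox{in }L^2(\Omega),\qquad(f_k,1)=\|f_k\|^2\asymp h_k .
\]
For $k\ge2$ we have $\rho\asymp h_k$ on the support of $f_k$. Thus the supports have bounded overlap, and there is a fixed $k_0\ge0$ such that $v=r_m$ on the support of $f_k$ whenever $2\le k\le m-k_0$.

Put $m'=\max\{1,m-k_0\}$ and $F=\sum_{k\le m'}f_k/t_k$. By (\ref{eq:doubling}), $t_k\le5t_{k+1}$ for $k<q$. Hence $s_{m'}\asymp s_m$, and $(F,v)\gtrsim s_mr_m$. Let $e\in V_q$ solve $a(e,\phi)=(F,\phi)$ for all $\phi\in V_q$. Then
\begin{equation}\label{eq:big}
\|e\|_a^2\ge(F,v)^2/\|v\|_a^2\gtrsim s_m^2r_m .
\end{equation}
On $V_l$ only the $f_k$ with $k\le l$ contribute, so
\begin{equation}\label{eq:small}
\sum_{l=1}^q\frac{\|e\|_{*,l}^2}{\mu_l}\lesssim\sum_{l=1}^q\frac1{\mu_l}\sum_{k\le\min\{l,m'\}}\frac{h_k}{t_k^2}=s_{m'}\le s_m .
\end{equation}

(III) \emph{One cycle.} Let $\Delta=\|e\|_a^2-\|E_qe\|_a^2$. Let $X=e-E_qe$ be the sum of all corrections $x$ made in the cycle, and let $l(x)$ be the level of $x$. Each level has a bounded number of steps. By Lemma \ref{lem:step} and (\ref{eq:small}),
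\[
\Delta=2a(e,X)-\|X\|_a^2\le2\sum_x\|e\|_{*,l(x)}\|x\|\lesssim(s_m\Delta)^{1/2}.
\]
Thus $\Delta\lesssim s_m$. Comparison with (\ref{eq:big}) proves the lemma.
\end{proof}

\begin{theorem}\label{thm:main}
Assume {\rm(\ref{eq:J})}, {\rm(\ref{eq:omega})} and $m_1+m_2\ge1$. There are constants $c,C>0$, depending only on $\Omega$, the mesh family and $\omega_0,\theta,m_1,m_2$, such that
\[
\frac c{\Lambda_q}\le1-\|E_q\|_a^2\le\frac C{\Lambda_q},\qquad q\ge2 .
\]
For a fixed kernel, $\sup_q\|E_q\|_a<1$ holds if and only if there are $c_0>0$ and $\gamma>1$ with
\begin{equation}\label{eq:crit}
\mu_l\ge c_0\,2^{\gamma(l-k)}\mu_k\qquad\mbox{for all }l\ge k\ge1 .
\end{equation}
\end{theorem}
\begin{proof}
The right inequality is Lemma \ref{lem:lower}. For the left one, suppose first that $m_1\ge1$. Lemmas \ref{lem:sweep} and \ref{lem:path} with $v=e_0$ give $\|e_0\|_a^2\lesssim\Lambda_q\Delta$. Since $\Lambda_q\ge s_qr_q\ge1$, we get $\|e\|_a^2=\|e_0\|_a^2+\Delta\lesssim\Lambda_q\Delta$. Postsmoothing does not increase the energy, so the inequality follows. If $m_1=0$, apply this argument to the adjoint of $E_q$.

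Under (\ref{eq:crit}), the numbers $h_k\mu_k$ grow geometrically. Hence $s_m\le\sum_{k\le m}h_k\mu_k\le C'h_m\mu_m$ and $r_m\le C'/(h_m\mu_m)$, and $\Lambda_q$ is bounded.

Conversely, let $\Lambda_q$ be bounded. By Lemma \ref{lem:n}, there is $C'>1$ with $h_m\mu_mr_m\le n\Lambda_q\le C'$ for all $m\le q$. Letting $q\to\infty$, we see that the tails $r_m^\infty=\sum_{j\ge m}(h_j\mu_j)^{-1}$ satisfy $r_m^\infty\le C'/(h_m\mu_m)$, and hence $r_{m+1}^\infty\le(1-1/C')r_m^\infty$. Therefore $(h_l\mu_l)^{-1}\le C'(1-1/C')^{l-k}(h_k\mu_k)^{-1}$, which is (\ref{eq:crit}).
\end{proof}

For a symmetric cycle $\|E_q\|_a$ is the spectral radius, so the theorem also gives the asymptotic convergence rate.

\begin{remark}\label{rem:W}
{\rm The W-cycle makes $\lesssim2^{q-l}$ steps on level $l$. The proof of Lemma \ref{lem:lower} applies to it with $t_k$ replaced by $t_k^W=\sum_{l=k}^q2^{q-l}/\mu_l\asymp2^{q-k}/\mu_k$, which satisfies $t_k^W\le9t_{k+1}^W$. Taking $m=q$, we obtain for its error operator
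\[
1-\|E_q^W\|_a^2\lesssim\mu_q\Big/\sum_{k=1}^q\mu_k .
\]}
\end{remark}

\subsection{Uniform convergence with a boundary correction}
Let $W_k^\partial\subset W_k$ be spanned by the nodal functions of the boundary nodes, and put
\[
Z_q=V_q\cap\big(\mathbb R+W_1^\partial+\dots+W_q^\partial\big).
\]
Let $P_Z$ be the $a$-orthogonal projection onto $Z_q$. We insert an exact solve on $Z_q$ between the two halves of the V-cycle:
\[
\widehat E_q=E^{(0,m_2)}(I-P_Z)E^{(m_1,0)} .
\]

\begin{theorem}\label{thm:cure}
Assume {\rm(\ref{eq:J})}, {\rm(\ref{eq:omega})}, $m_1\ge1$ and $m_2\ge0$. Then $\|\widehat E_q\|_a^2\le1-c$, where $c>0$ is independent of $J$ and $q$.
\end{theorem}
\begin{proof}
Let $v\in V_q$. Let $\beta_j\in W_j^\partial$ agree with $w_j$ at the boundary nodes, and put $g_j=w_j-\beta_j\in V_j$ and $g=\sum_jg_j$. Then $v-g=\bar v+\sum_j\beta_j\in Z_q$.

We have $\|\beta_j\|+\|g_j\|\lesssim\|w_j\|$, and $\beta_j$ is supported in $\{\rho\le Ch_j\}$. Lemma \ref{lem:scs} for $w_j$ and Lemma \ref{lem:thin}(ii) for $\beta_j$ give
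\[
|a(p,g_j)|\lesssim2^{-(j-l)/4}\mu_l^{1/2}\|p\|\,b_j,\qquad p\in W_l,\quad1\le l<j .
\]
For $l=j$ this follows from Lemma \ref{lem:thin}(i). Hence the path $u_l=\sum_{j\le l}g_j$ to $g$ satisfies
\[
\mathcal C(u)+\|g\|_a^2\lesssim\sum_jb_j^2\lesssim\|v\|_a^2 .
\]

Now let $e$, $e_0$ and $\Delta$ be as in Lemma \ref{lem:sweep}, and take $v=(I-P_Z)e_0$. Since $v$ is $a$-orthogonal to $Z_q$,
\[
\|v\|_a^2=a(v,g)=a(e_0,g)-a(P_Ze_0,g)\lesssim\big(\Delta+\|P_Ze_0\|_a^2\big)^{1/2}\|v\|_a .
\]
The expression in parentheses equals $\|e\|_a^2-\|v\|_a^2$. Thus $\|v\|_a^2\le(1-c)\|e\|_a^2$. Finally, $\|E^{(0,m_2)}\|_a\le1$.
\end{proof}

\subsection{Operation count and storage}
Consider $\Omega=(0,1)$ with uniform meshes. For functions of $V_k$, extended by zero, $a(u,v)$ is the corresponding form on $\mathbb R\times\mathbb R$ minus
\[
\int_\Omega u(x)v(x)\int_{\mathbb R\setminus\Omega}J(|x-y|)\,dy\,dx .
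\]
Hence $A_k$ is Toeplitz-plus-tridiagonal for every kernel. As in \cite{CES:18}, the matrices need $\mathcal O(N)$ storage, and a V-cycle needs $\mathcal O(N\log N)$ operations with the fast Fourier transform.

The space $Z_q$ is the linear finite element space with the interior nodes $2^{-k}$ and $1-2^{-k}$, $1\le k\le q$. Its dimension is $2q-1$. Once the entries of $A_q$ are known, its Galerkin matrix is formed and factorized in $\mathcal O(N\log^2N)$ operations. Each corrected cycle then needs two further residuals, transfers of cost $\mathcal O(N)$, and a solve of cost $\mathcal O(q^2)$. The cost per cycle remains $\mathcal O(N\log N)$.

For $d\ge2$ we have $\dim Z_q\lesssim N^{d-1}$, compared with $\dim V_q\asymp N^d$. We make no claim of optimal complexity in that case.

\section{Examples}
We evaluate $\Lambda_q$ analytically, in any dimension. It is unchanged when $J$ is multiplied by a constant, and changes by a bounded factor when $(\mu_k)$ is replaced by an equivalent sequence.

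\begin{example}[fractional Laplacian kernel]
Let $J(r)=r^{-d-\alpha}$ with $0<\alpha_0\le\alpha<2$. With constants that may depend on $\alpha_0$, but not on $\alpha$,
\[
\frac1{1-\|E_q\|_a^2}\asymp N^{\max\{1-\alpha,0\}}\min\Big\{\log_2N,\frac1{|\alpha-1|}\Big\}^2 .
\]
\end{example}

Indeed, $\mu_k$ is a multiple of $h_k^{-\alpha}/(2-\alpha)+(h_k^{-\alpha}-1)/\alpha$. After normalization, $\mu_k\asymp2^{k\alpha}$ and $t_k\asymp2^{-k\alpha}$. With $\beta=1/|\alpha-1|\in[1,\infty]$,
\[
s_mr_m\asymp\sum_{k=1}^m2^{k(\alpha-1)}\sum_{j=m}^q2^{-j(\alpha-1)}\asymp N^{\max\{1-\alpha,0\}}\min\{m,\beta\}\min\{q-m+1,\beta\},
\]
and one takes $m=\lceil q/2\rceil$.

Thus the V-cycle converges uniformly exactly when $\alpha>1$, and then $\inf_q(1-\|E_q\|_a^2)\asymp(\alpha-1)^2$. At $\alpha=1$ the gap is of order $(\log N)^{-2}$. This parallels the vanishing at $\alpha=1$ of the best constant in the regional Hardy inequality on a half-space \cite{BD:11}.

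\begin{example}[constant kernel]
Let $J=1$. Then
\[
1-\|E_q\|_a^2\asymp\frac{\log N}N,\qquad1-\|E_q^W\|_a^2\lesssim\frac1{\log N}.
\]
The same holds for each integrable kernel satisfying {\rm(\ref{eq:J})}, with constants depending on that kernel.
\end{example}

Here $\mu_k\asymp1$ and $t_k\asymp q-k+1$, so $s_m\asymp1/q$ and $r_m\asymp N$ for all $m$. The second estimate is Remark \ref{rem:W}.

The slow error is easy to exhibit on $(0,1)$. Let $e$ solve (\ref{eq:fem}) with $f=1$, and let $h=1/N$. Since $\|\chi_q\|_a^2=2h/3-h^2$ and $(1,\chi_q)=1-h$, we have $\|e\|_a^2\gtrsim N$. On the other hand $\|e\|_{*,l}\le1$ for all $l$. By step (III) of Lemma \ref{lem:lower}, one V-cycle lowers $\|e\|_a^2$ by only $\mathcal O(q)$.

This does not conflict with \cite[Theorem 4.8]{CES:18}, which bounds two-grid operators with exact coarse solves. The experiment in \cite[Section 5]{CES:18} reports, for one right-hand side, V-cycle iteration counts that hardly depend on $N$. We have not repeated that experiment. Our result shows that no corresponding worst-case bound holds for the cycle of Subsection \ref{ssec:mg}.

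\begin{example}[finite horizon]
Let $J=\mathbf 1_{(0,\delta)}$ and $h=1/N$. Then $\Lambda_q\asymp1$ for $\delta\le h$. For $h<\delta\le1$, uniformly in $h$ and $\delta$,
\[
\Lambda_q\asymp\frac1h\min\Big\{\frac\delta{\sqrt L},\frac1L\Big\},\qquad L=1+\log_2\frac\delta h .
\]
\end{example}

By (\ref{eq:cake}) we may take $\mu_k=\min\{1,\delta^2/h_k^2\}$. For $\delta\le h$ this is proportional to $4^k$, so $\Lambda_q\asymp1$. Let $\delta>h$. Then $t_k=q-k+1$ if $h_k\le\delta$, and $t_k\asymp L+h_k^2/\delta^2$ otherwise. Summation gives $s_q\asymp\min\{\delta/\sqrt L,1/L\}$, while $r_q=1/h$. If $h_m\le\delta$, then $r_m\asymp1/h$. Otherwise $r_m\asymp1/h+h_m/\delta^2$ and $s_m\lesssim\delta^2/h_m$. Hence $s_mr_m\lesssim s_qr_q+1\le2s_qr_q$ for every $m$, which proves the formula.

In particular, the V-cycle converges uniformly along a family of pairs $(h,\delta)$ if and only if $\delta/h$ stays bounded. In all three examples, the corrected cycle of Theorem \ref{thm:cure} has a contraction bound independent of $N$, $\alpha$ and $\delta$.

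\section{Conclusions}
For regional problems with nonincreasing kernels on quasi-uniform meshes, the classical TGM always converges uniformly. The V-cycle does so exactly when the kernel has order larger than one in the sense of (\ref{eq:crit}). In every case $1-\|E_q\|_a^2$ equals $1/\Lambda_q$ up to constants independent of the kernel, and a solve on the boundary space $Z_q$ removes the dependence on both the kernel and the number of levels.

We have not treated graded meshes or kernels that fail to be monotone, and the constants in the V-cycle estimates are not explicit. For the W-cycle we have only the one-sided estimate of Remark \ref{rem:W}. A solver of optimal complexity on $Z_q$ for $d\ge2$ also remains to be found.

\end{document}
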